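# Scheduled Gradient Clipping with Client Subsampling and Strong Heterogeneity: A Nearly Quadratic Lower Bound under Relaxed Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Crawshaw, Bao and Liu showed that clipped minibatch SGD with fixed parameters is slow on $(L_0,L_1)$-smooth federated problems with heterogeneous, subsampled clients. We ask whether a predetermined schedule of step sizes and clipping thresholds can repair this. Let $\Delta$ be the initial gap, $\epsilon$ the target gradient norm, $\Lambda=\Delta L_1/\epsilon$, $S$ the number of sampled clients, and $\rho$ the multiplicative heterogeneity constant. Suppose that $L_0\ge L_1\epsilon$, that $\rho\ge CS$ for an absolute constant $C$, and that $\Lambda$ is large. We prove that every schedule, deterministic or random, needs $\Lambda^{2-CS/\rho}$ rounds. For steps of length at most $(\log\Lambda)^5/L_1$, the hard instance needs only $O(S)$ clients. For unrestricted steps it uses about $\Lambda^4$ clients. Conversely, without additive noise or additive heterogeneity and with $L_0=L_1\epsilon$, a random schedule succeeds in $O(\rho^2\Lambda^{2-1/(2\rho)})$ rounds. In that setting, the optimal exponent for fixed $S$ is therefore $2-\Theta(1/\rho)$. The lower bound uses a new instance that stores the effect of clipping bias in a form that later unclipped rounds cannot quickly remove.

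**Table 1:** Bounds for SGD whose step rule does not use past gradients. $M$ is the largest gradient norm in the initial sublevel set. The last two rows take $\kappa=\sigma=0$ and $L_0=L_1\epsilon$ in Assumption 1.

| Result | Step rule | Varies with time | Rounds | Regime |
|---|---|---|---|---|
| [2, Theorem 2] | Clipping | No | $\tilde\Omega(\Delta L_1M/\epsilon^2)$ | $S\lesssim\rho$ |
| [3, Section 6] | Step size is any function of the current gradient | No | Nearly quadratic lower bound in $\Delta L_1$ | Affine noise oracle |
| Theorem 1 | Clipping | Yes | $O(\rho^2\Lambda^{2-1/(2\rho)})$ | Any $S$, $\Lambda\ge1$ |
| Theorem 2 | Clipping or any concave response | Yes | At least $\Lambda^{2-CS/\rho}$ | $\rho\ge CS$, large $\Lambda$, $N$ as in the theorem |

## 1 Introduction

Under relaxed smoothness [15], curvature can grow linearly with the gradient norm. Gradient descent with a constant step size must accommodate the largest gradient it might encounter. Clipping avoids this cost. With exact gradients it needs $O(\Delta L_0/\epsilon^2+\Lambda)$ iterations, which is optimal [9].

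Client subsampling changes the picture, because a clipped sample average can point uphill in expectation. Crawshaw, Bao and Liu [2] used this bias to prove that clipped minibatch SGD needs $\tilde\Omega(\Delta L_1M/\epsilon^2)$ rounds when $S\lesssim\rho$. Since $M$ can be of order $L_1\Delta$, this expression can be of order $\Lambda^2$. Their algorithm EPISODE++ avoids the dependence on $M$ by storing gradient statistics for every client.

Their lower bound keeps the step size and clipping threshold fixed, and its proof relies on this. A small threshold fails on a steep, heterogeneous slope, while a large threshold forces slow progress on a gentle slope. A schedule can handle both instances by using the large threshold first. This leaves open whether a carefully chosen schedule could replace gradient history altogether.

We show that it cannot when heterogeneity is strong. Our contributions are the following.

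- **A lower bound for all schedules (Theorem 2).** For $L_0\ge L_1\epsilon$, $\rho\ge CS$ and large $\Lambda$, every predetermined schedule needs $\Lambda^{2-CS/\rho}$ rounds. The schedule may be random and may know every problem constant. It may also mix clipping with normalization and other concave responses. The instance has $O(S)$ clients if steps are at most $(\log\Lambda)^5/L_1$, and about $\Lambda^4$ clients otherwise.
- **A schedule showing that some loss in the exponent is necessary (Theorem 1).** With $\kappa=\sigma=0$ and $L_0=L_1\epsilon$, independent random thresholds achieve the exponent $2-1/(2\rho)$. For fixed $S$, the two results determine the deficit from $2$ up to a constant factor.

## 2 Related Work

**Relaxed Smoothness.** Zhang et al. [15] introduced the condition, and we use the descent inequality of [14]. Liang and Luo [9] determine the oracle complexity under additive noise. Lobanov and Koloskova [10] prove that clipped SGD recovers its deterministic rate when the size of an i.i.d. batch is proportional to the strong growth constant. With $\kappa=\sigma=0$, that constant is at most $\rho^2$ here. Our lower bound concerns $S\lesssim\rho$.

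**Bias of Clipping.** Hazan et al. [6] used an uphill random walk to defeat normalized SGD with small batches. Related constructions appear in [2, 5, 8]. Normalization by a fractional power of the gradient norm is studied in [1, 13]. The schedule in Theorem 1 reproduces that rule in expectation.

**Lower Bounds for Step-Size Rules.** The closest results are [2] and Crawshaw and Liu [3]. The latter allows the step size to be an arbitrary function of the current gradient, but uses the same function in every round. We allow a different function in every round, subject to concavity, so neither class contains the other. Hübler et al. [7] prove lower bounds for decaying schedules chosen without knowledge of $L_1$. Our schedules have that knowledge.

We borrow the uphill random walk from [2, 6], exponential walls from [15], and fresh coordinates for fresh samples from [3, 4]. We also use the rising sun argument of Riesz [12]. The asymmetric periodic potentials are inspired by Brownian ratchets [11].

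## 3 Problem Setup

There are $N$ clients with twice continuously differentiable objectives $f_i:\mathbb R^d\to\mathbb R$, and $f=\frac1N\sum_if_i$. A function $F$ is $(L_0,L_1)$-smooth if $\|\nabla^2F\|\le L_0+L_1\|\nabla F\|$ everywhere. We seek an $\epsilon$-stationary point, meaning $\|\nabla f(x)\|\le\epsilon$. We use the assumptions of [2], with an infimum in place of a minimum.

**Assumption 1.** (i) $f(x_0)-\inf f\le\Delta$. (ii) The function $f$ and all $f_i$ are $(L_0,L_1)$-smooth. (iii) $\|\nabla f_i(x)\|\le\kappa+\rho\|\nabla f(x)\|$ for all $i$ and $x$, where $\rho\ge1$. (iv) A stochastic gradient of $f_i$ is unbiased and has error at most $\sigma$ almost surely.

A *response* is a concave, nondecreasing function $\Phi:[0,\infty)\to[0,\infty)$ with $\Phi(0)=0$. It converts a gradient norm into a step length. A *schedule* is a sequence of responses $(\Phi_r)_{r\ge0}$. It may depend on all problem constants. It may also be random, independently of client sampling and gradient noise.

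## 4 Algorithm and Convergence Analysis

### 4.1 Algorithm Design

> **Algorithm 1: Scheduled minibatch SGD.** For $r=0,1,\dots$:
> 1. Sample $S$ distinct clients uniformly at random.
> 2. Let $g_r$ be the average of their stochastic gradients at $x_r$.
> 3. Set $x_{r+1}=x_r-\Phi_r(\|g_r\|)\,g_r/\|g_r\|$, with no move if $g_r=0$.

Clipping with radius $\gamma_r$ and threshold $\tau_r$ corresponds to $\Phi_r(a)=\gamma_r\min\{a/\tau_r,1\}$. Plain SGD, normalized SGD, smoothed normalization and fractional normalization are also special cases.

Averaging over a random threshold can make the mean response almost linear, which keeps the bias small. Occasional small thresholds then speed up progress on gentle slopes.

### 4.2 Convergence Result

**Theorem 1.** *Suppose Assumption 1 holds. Set $\varrho=\rho+(\kappa+\sigma)/\epsilon$, $\beta=1/(2\varrho)$, $\bar G=\max\{\epsilon,L_0/L_1,80L_1\Delta\}$ and $\bar\tau=\varrho\bar G$. Run Algorithm 1 with clipping radius $\gamma=\epsilon/(4\varrho(L_0+L_1\epsilon))$ and i.i.d. thresholds $\tau_r\in(0,\bar\tau]$ satisfying*
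$$\mathbb P(\tau_r\le a)=\beta(a/\bar\tau)^{1-\beta}\qquad(0<a<\bar\tau).$$
*With probability at least $4/5$, some $x_r$ with $r\le R$ is $\epsilon$-stationary, provided that*
$$R\ge\frac{160\varrho^2\Delta(L_0+L_1\epsilon)}{\epsilon^2}\Big(\frac{\bar G}{\epsilon}\Big)^{1-\beta}.$$

The proof is in Appendix A.

## 5 Lower Bound for Scheduled Minibatch SGD

**Theorem 2.** *There is an absolute integer $C$ with the following property. Let $S\ge1$, $\rho\ge CS$, $L_0\ge L_1\epsilon>0$ and $\Lambda=\Delta L_1/\epsilon\ge\Lambda_0(S,\rho)$. Let $N$ be a multiple of $CS$. Consider any schedule, and suppose that either*

*(a) $\Phi_r\le(\log\Lambda)^5/L_1$ for all $r$, or*

*(b) $N\ge\Lambda^4$.*

*Then some instance satisfying Assumption 1 with $\kappa=\sigma=0$ has*
$$\mathbb P\Big(\|\nabla f(x_r)\|\le\epsilon\text{ for some }r\le\Lambda^{2-CS/\rho}\Big)\le\frac1{10}.$$
*Its dimension is $O(\log\Lambda)$ in case (a) and $N/2+O(\log\Lambda)$ in case (b).*

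The hard instance has $M\le8L_1\Delta$ by inequality (1) below. In the notation of [2], the bound is therefore
$$\Omega\Big(\frac{\Delta L_1}{\epsilon}\Big(\frac M\epsilon\Big)^{1-CS/\rho}\Big).$$
In case (a), $N$ can stay fixed as $\Delta$ grows. For sufficiently small fixed $\epsilon$, the guarantee for EPISODE++ [2, Theorem 1] is then nearly linear in $\Delta$. Its advantage thus survives every schedule satisfying (a).

**Corollary 1.** *Let $\kappa=\sigma=0$ and $L_0=L_1\epsilon$, and fix $S$ and $\rho\ge CS$. Let $R^*(\Lambda)$ be the fewest rounds in which some clipping schedule succeeds with probability $4/5$ on every instance, for all $N\ge S$ and $d$. Then*
$$2-\frac{CS}{\rho}\le\liminf_{\Lambda\to\infty}\frac{\log R^*}{\log\Lambda}\le\limsup_{\Lambda\to\infty}\frac{\log R^*}{\log\Lambda}\le2-\frac1{2\rho}.$$

We outline the proof of Theorem 2 informally here. Appendix B gives it in full.

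An iterate pushed up a steep slope can be brought down by a short period of large thresholds. The instance must therefore store the gain elsewhere, and it must keep creating new opportunities for bias. It uses three kinds of coordinates.

- A coordinate $t$ descends a gentle slope interrupted by short steep sections. Their positions and steepnesses are random.
- Each steepness has its own coordinate $y_j$ with a long ramp. A steep section of $t$ turns on heterogeneity that can push $y_j$ up this ramp.
- The same heterogeneity pushes a coordinate $b$ up a gentle slope. When $y_j$ slides back down, $b$ retains its gain.

A schedule with far fewer than $\Lambda^2$ rounds must respond sublinearly at some gradient scale. The rising sun argument identifies starting times from which the resulting bias keeps $y_j$ on its ramp for a long period. The random steep sections hit such times often enough to pay for all the descent in $t$. A separate construction makes long steps cause failure, which removes the restriction in (a).

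## 6 Conclusion

Under the conditions of Theorem 2, a predetermined clipping schedule cannot reduce the exponent of $\Delta L_1/\epsilon$ below $2-CS/\rho$. For fixed $S$, a deficit of order $1/\rho$ is attainable. We do not close the gap between $1/\rho$ and $S/\rho$ for growing $S$. The constants $C$ and $\Lambda_0$ are large, so the lower bound is asymptotic. It does not cover momentum, local steps or nonconcave responses.

## A Deferred Proofs of the Upper Bound

**Lemma 1** (consequence of [14, Lemma A.3]). *If $f$ is $(L_0,L_1)$-smooth and $\|y-x\|\le1/L_1$, then*
$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+(L_0+L_1\|\nabla f(x)\|)\|y-x\|^2.$$

Write $G=\|\nabla f(x)\|$. Taking $y=x-\nabla f(x)/(2(L_0+L_1G))$ gives
$$f(x)-\inf f\ge\frac{G^2}{4(L_0+L_1G)}.\tag{1}$$

**Proof of Theorem 1.** For $s=a/\bar\tau\in(0,1]$,
$$\mathbb E\min\{a/\tau_r,1\}=\beta s^{1-\beta}+s\int_s^1\beta(1-\beta)v^{-1-\beta}dv+(1-\beta)s=s^{1-\beta}.$$
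The mean response on $[0,\bar\tau]$ is thus $\bar\Phi(a)=\gamma(a/\bar\tau)^{1-\beta}$.

Let $T$ be the first round in which $G=\|\nabla f(x_r)\|$ lies outside $(\epsilon,\bar G]$. Condition on the past at a round $r<T$, and put $a=\varrho G$. Then $\|g_r\|\le a\le\bar\tau$. Given $g_r\neq0$, the mean step is
$$-\frac{\bar\Phi(a)}a\Big(\frac a{\|g_r\|}\Big)^\beta g_r.$$
By Bernoulli's inequality, $(a/\|g_r\|)^\beta g_r$ is within $\beta a=G/2$ of $g_r$. Hence
$$\mathbb E\langle\nabla f(x_r),x_{r+1}-x_r\rangle\le-\frac{\bar\Phi(a)G}{2\varrho},\qquad\mathbb E\|x_{r+1}-x_r\|^2\le\gamma\bar\Phi(a).$$
We have $\gamma\le1/L_1$ and $\gamma(L_0+L_1G)\le G/(4\varrho)$. Lemma 1 gives an expected decrease of at least
$$\frac{\bar\Phi(a)G}{4\varrho}\ge\frac{\gamma\epsilon}{4\varrho}\Big(\frac\epsilon{\bar G}\Big)^{1-\beta}\ge\frac{10\Delta}R.$$
It follows that $\mathbb ET\le R/10$, so $\mathbb P(T>R)\le1/10$.

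By (1), $G>\bar G$ implies $f-\inf f>10\Delta$. The stopped gap is a nonnegative supermartingale, so this event also has probability at most $1/10$. ∎

## B Deferred Proofs of the Lower Bound

### B.1 Notation and Preliminaries

The rescaling $f(x)\mapsto(\epsilon/L_1)f(L_1x)$ reduces the theorem to $\epsilon=L_0=L_1=1$ and $\Delta=\Lambda$. We construct a random instance whose distribution does not depend on the schedule. By Fubini's theorem, it suffices to bound the success probability of each deterministic schedule on this random instance.

Let $B$ be a sufficiently large absolute integer, and take $C=4400B^2$. Set
$$n=2BS,\quad\delta=\frac{110n}\rho,\quad w=(\log\Lambda)^5,\quad D=\Lambda^{1-7\delta},\quad R=\lfloor\Lambda^{2-20\delta}\rfloor.$$
Then $\delta\le1/B$ and $20\delta\le CS/\rho$. Define
$$a_j=2^jB^{6/5},\qquad\delta_j=\delta+a_j^{-1/10},\qquad G_j=\delta_ja_j/50.$$
Let $J$ be the largest integer with $a_J\le D/w^5$, so $J=O(\log\Lambda)$. We call $j\in\{0,\dots,J-1\}$ a *level*. For large $B$,
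$$\delta_j\le1/20,\qquad2B\le G_j\le a_j/1000,\qquad\prod_{i<j}(1-2\delta_i)\ge\tfrac12\,2^{-5\delta j}.\tag{2}$$

The symbols $O$, $\Omega$ and $o$ refer to $\Lambda\to\infty$, and their constants may depend on $S$ and $\rho$. The constants $c,c'$ are absolute and do not depend on $B$.

Write $\eta_r(a)=\Phi_r(a)/a$. The function $\eta_r(a)$ is nonincreasing in $a$, and $a\eta_r(a)$ is nondecreasing.

### B.2 The Hard Instance

The coordinates are $x=(t,b,z,y_0,\dots,y_{J-1})$, and the initial point is the origin.

**The slope in $t$.** Define a smooth function $H\ge1$, with $H=1$ for $t\le0$. Divide the positive axis into consecutive, independently generated *segments*. For each segment, draw a level $j$ with probability proportional to $(j+1)^{-2}$. Put $k=\lceil\log_wG_j\rceil$ and $H_i=\min\{w^i,G_j\}$ for $0\le i\le k$. The segment consists of the following pieces, in order.

1. *Runs* $0,\dots,k$, with $H=H_i$ on run $i$. Their lengths are independent. Run $0$ has length uniform on $[0,D]$. Run $i\ge1$ has length uniform on $[0,3\theta_iH_i]$, where $\theta_i=8w^2/H_{i-1}$. Consecutive runs are joined by increasing transitions of length $w^2$.
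2. A *gate stretch* with $H=G_j$, made of three parts of lengths $w^2$, $w^3$ and $w^2$.
3. A decreasing transition to $H=1$, of length $w^2$.
4. A *rest stretch* with $H=1$, of length $D$.

Interpolating $\log H$ on the transitions gives $|H'|,|H''|\le H/w$. Both the length of a segment and the integral of $H$ over it are at most $2D+O(kw^3G_j)\le3D$.

**The ramps.** Choose a smooth convex function $p_j\ge0$ with $p_j(0)=0$ such that
$$p_j'=-1/J\text{ on }(-\infty,-w^2],\qquad p_j'=0\text{ on }[-w,w],\qquad p_j'=G_j\text{ on }[w^2,\infty).$$
Interpolating $\operatorname{arsinh}p_j'$ gives $|p_j''|,|p_j'''|\le(1+|p_j'|)/w$. Define
$$u(x)=-\int_0^tH+b+\sum_jp_j(y_j),\qquad\mathcal G(x)=\|\nabla u(x)\|,$$
$$\Pi(x)=\sum_j\max\{p_j'(y_j),0\},\qquad A(x)=H(t)+1+\sum_jp_j'(y_j).$$
These functions satisfy
$$\sqrt2\le\mathcal G\le D,\qquad1\le A\le\sqrt{J+2}\,\mathcal G,\qquad\mathcal G\le A+2.\tag{3}$$

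**The heterogeneity.** Choose a smooth $n$-periodic function $\chi\ge0$, supported in $(-1,1)+n\mathbb Z$, with $\sum_{i=1}^n\chi(s+i)=1$. Let $\psi$ be the periodic, mean-zero primitive of $1-n\chi$. Put $\psi_i(s)=w\psi(s/w+i)$ for $i\in[N]$. Then $\sum_i\psi_i=0$.

For fixed $s$, let $Z$ be the average of $\psi_i'(s)$ over the sampled clients. At most two residue classes modulo $n$ have $\psi_i'(s)\ne1$. Therefore
$$1-n\le Z\le1,\qquad\mathbb EZ=0,\qquad\mathbb E|Z|\le2,\qquad\mathbb P(Z\ne1)\le1/B.\tag{4}$$

Let $\alpha_j(t)\in[0,1]$ vanish outside the gate stretches of level $j$ and equal $1$ on their middle parts. Let $\vartheta(y)\in[0,1]$ vanish for $y\le w^2$ and equal $1$ for $y\ge2w^2$. Choose both smooth, with first and second derivatives $O(w^{-2})$. Set
$$\varphi_j=1-(1-\alpha_j(t))(1-\vartheta(y_j)),\qquad v_j=(e_b+e_{y_j})/\sqrt2,$$
$$\phi_i(x)=-B\psi_i(z)-\sum_ja_j\varphi_j(x)\,\psi_i(\langle v_j,x\rangle).$$

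**Bounding the objective below.** Define $\Psi$ by $\Psi(0)=0$ and
$$\Psi'(s)=\big(1+\max\{-2-4s/\Lambda,0\}^3\big)^{-1}.$$
Then $\Psi(s)=s$ for $s\ge-\Lambda/2$, and $\Psi\ge-\Lambda$. Also $|\Psi''|=O(\Psi'/\Lambda)$ and $|\Psi'''|=O(\Psi'/\Lambda^2)$. The instance is
$$f_i=\Psi(u)+\Psi'(u)\phi_i,\qquad f=\Psi(u).$$

**Lemma 2.** *Every realization of this instance satisfies Assumption 1 with $\kappa=\sigma=0$.*

*Proof.* The initial gap is at most $\Lambda$. If $x$ lies in the support of $\varphi_j$, then $H(t)=G_j$ or $p_j'(y_j)=G_j$, so $a_j\le50\mathcal G/\delta$. The $a_j$ grow geometrically, so their sum over all such $j$ is at most $100\mathcal G/\delta$. Consequently
$$|\phi_i|=O(w\mathcal G),\qquad\|\nabla\phi_i\|=O(\mathcal G),\qquad\|\nabla^2u\|+\|\nabla^2\phi_i\|=O(\mathcal G/w).$$
Differentiating $f_i$ and using $\mathcal G/\Lambda\le\Lambda^{-7\delta}$ gives
$$\nabla f_i=\Psi'(u)\Big[\nabla u-B\psi_i'(z)e_z-\sum_ja_j\varphi_j\psi_i'(\langle v_j,x\rangle)v_j+o\Big(\frac{\mathcal G}{\log\Lambda}\Big)\Big],\tag{5}$$
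$$\|\nabla^2f_i\|=o\big(\Psi'(u)\mathcal G/\log\Lambda\big).\tag{6}$$
Since $\|\nabla f\|=\Psi'(u)\mathcal G$, equation (5) yields
$$\|\nabla f_i\|\le(2+nB+100n/\delta)\|\nabla f\|\le(102n/\delta)\|\nabla f\|.$$
This proves (iii). Averaging (6) proves (ii) for $f$.

For $f_i$ we must rule out cancellation in (5). The vector $\lambda=-e_t-e_b+\sum_je_{y_j}$ is orthogonal to $e_z$ and to every $v_j$. By (3), $\langle\lambda,\nabla u\rangle=A-2\ge\mathcal G-4$. Pairing (5) with $\lambda$ gives
$$\Psi'(u)\mathcal G\le8+2\sqrt{J+2}\,\|\nabla f_i\|.\tag{7}$$
By (6) and (7), $\|\nabla^2f_i\|=o(1)(1+\|\nabla f_i\|)$. ∎

### B.3 Basic Properties of the Trajectory

Through Section B.5 we study a *reference process*, namely Algorithm 1 on the clients $u+\phi_i$, with $\Phi_r\le w$. For $r\ge R$ we set $\Phi_r(a)=\min\{a,1\}$.

For use in case (b), we allow $g_r$ an extra component orthogonal to the $J+3$ coordinates. Its norm is a fixed multiple of $A(x_r)$ and is at most $A(x_r)/10$. It affects the process only through $\|g_r\|$. Apart from this component,
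$$g_r=\nabla u-BZe_z-\sum_ja_j\varphi_jZ_jv_j+\sum_jO(a_jw)\nabla\varphi_j.\tag{8}$$
Conditionally on the past, $Z$ and each $Z_j$ satisfy (4).

The derivative $\partial_t\varphi_j$ is nonzero only where $H=G_j$, and for at most one $j$. Likewise, $\partial_{y_j}\varphi_j$ is nonzero only where $p_j'=G_j$. The last sum in (8) therefore only multiplies entries of $\nabla u$ by $1+O(1/w)$.

Write $h_r=\eta_r(\|g_r\|)$ for the effective step size. Then
$$h_rH(t_r)/2\le t_{r+1}-t_r\le w,\tag{9}$$
and $t_{r+1}-t_r=h_rH(t_r)$ outside gate stretches. In particular, every segment is eventually crossed.

A round *belongs* to the segment containing $t_r$. In a segment of level $j$, it is *light* if $Z=Z_j=1$. Each round is light with conditional probability at least $7/8$. By Markov's inequality, we have the following.

> **(L)** For any fixed nonnegative weights on finitely many future rounds, the rounds with $Z=Z_j=1$ carry at least half the total weight with probability at least $3/4$.

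A segment is *clean* if $\Pi\le B$ in its first round. The *gain* of segment $l$ is $\Gamma_l=\sum h_r\Pi(x_r)$, summed over its rounds. Segments are numbered from $0$.

**Lemma 3.** *The reference process has the following properties.*

*(i) Each $y_j$ is always at least $-O(w^3)$, and is at least $-w^2$ on entering any gate stretch.*

*(ii) In a clean segment of level $j$, we have $\Pi\le B$ and all $\varphi_i=0$ before the gate stretch. Throughout the segment, $\varphi_i=0$ for $i\ne j$, and these coordinates contribute at most $B$ to $\Pi$.*

*(iii) If segment $l+1$ is not clean, then $\Gamma_l\ge B(D-w)$.*

*(iv) Throughout segment $L$, we have $u\ge\frac12\sum_{l<L}\Gamma_l-16D(L+1)$.*

*Proof.* Suppose that $y_j\le w^2$ and that $t$ is outside the gate stretches of level $j$. Then $y_j$ moves by $-h_rp_j'(y_j)$. It moves toward zero without crossing it, because steps are at most $w$ and $p_j'=0$ on $[-w,w]$.

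The inequality $\Pi\le B$ forces every $y_j<w^2$, which proves (ii). It also shows that $\Pi\le B$ persists once it holds in a rest stretch. The sum of $h_r$ over a rest stretch is at least $D-w$, which proves (iii).

For (i), the negative part of $y_j$ can increase only in a gate stretch of level $j$. There, (8) and (9) bound the change in $y_j$ by $O(t_{r+1}-t_r)$, so the total change is $O(w^3)$. In the following rest stretch, $y_j$ increases by $h_r/J$ whenever $y_j\le-w^2$. Since $D/J\gg w^3$, it returns to at least $-w^2$.

For (iv), the terms along $v_j$ cancel in the increment of $b-\sum_jy_j$. By (8), that increment is at least $h_r(\Pi/2-2)$. By (9), the sum of all preceding $h_r$ is at most $2t\le6D(L+1)$. Hence
$$b\ge\tfrac12\sum_{l<L}\Gamma_l-12D(L+1)-O(Jw^3).$$
Finally, $\int_0^tH\le3D(L+1)$ and $p_j\ge0$. ∎

### B.4 The Gain from a Clean Segment

Condition on the past at the first round $r_0$ of a clean segment. Its level and run lengths are independent of this past. Let $r_1$ be minimal with $\sum_{r_0\le s<r_1}\eta_s(B)\ge D/20$. Then $r_1-r_0\le R+BD\le2R$. Put
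$$W_j=\sum_{r_0\le s<r_1}\eta_s(a_j).$$
We first find a level at which the schedule is sublinear.

**Lemma 4.** *Some level $j$ satisfies $W_{j+1}\le(1-2\delta_j)W_j$, together with*
$$Da_j^{-1/6}/40\le W_j\le D,\qquad W_j=\Omega(D\Lambda^{-5\delta}).$$

*Proof.* We have $W_0\ge B^{-1/5}D/20$, and $W_j\le D/20+w$ for all $j$. If the desired decrease fails at every level below $j$, then (2) gives
$$W_j\ge\frac D{40}B^{-1/5}2^{-5\delta j}.$$
This implies both lower bounds in the statement. At $j=J$ it would give $W_J=\Omega(\Lambda^{1-12\delta})$. However, $W_J\le2Rw/a_J=O(w^6\Lambda^{1-13\delta})$. So the decrease occurs at some level, and we take the first such level. ∎

Fix this $j$, and abbreviate $a=a_j$, $G=G_j$ and $W=W_j$. Define
$$m_s=\eta_s(a),\qquad d_s=\eta_s(a)-\eta_s(2a),\qquad m[r,r')=\sum_{r\le s<r'}m_s.$$
Call $r\in[r_0,r_1)$ *good* if
$$m[r_0,r)\ge w^3,\qquad m[r,r_1)\ge\frac{\delta_jW}2,\qquad\sum_{r\le s<r'}d_s\ge\delta_jm[r,r')\ \text{ for all }r'\in[r,r_1].\tag{10}$$

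**Lemma 5.** $\sum_{r\text{ good}}m_r\ge\delta_jW/4$.

*Proof.* Let $P(r)=\sum_{r_0\le s<r}(d_s-\delta_jm_s)$. Then $P(r_0)=0$, $P(r_1)\ge\delta_jW$, and $P(r+1)-P(r)\le m_r\le w$.

For $v\in[\delta_jW/4,\delta_jW/2]$, take the last $r\le r_1$ with $P(r)\le v$. The third condition in (10) holds by this choice. The other two follow from $m[r_0,r)\ge P(r)\ge v-w$ and $m[r,r_1)\ge P(r_1)-v$. Thus $r$ is good and $v\in[P(r),P(r)+m_r)$. These intervals cover a set of length $\delta_jW/4$. ∎

For Lemmas 6–8, condition also on the segment having level $j$. Let $E_i$ be the round whose step carries $t$ past the end of run $i$. The next lemma shows that each good round has a fair chance of starting the gate stretch.

**Lemma 6.** *Every good $r$ satisfies $\mathbb P(E_k=r)\ge40^{-k-1}m_r/D$.*

*Proof.* Put $\mu_i(s)=\eta_s(\max\{H_i,B\})$. We prove by induction on $i$ that
$$\mathbb P(E_i=r)\ge40^{-i-1}\mu_i(r)/D\tag{11}$$
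for every $r\in[r_0,r_1)$ with $\sum_{r_0\le s<r}\mu_i(s)\ge3(\theta_1+\dots+\theta_i)$. This suffices, because $\mu_k(s)\ge m_s$ and $3\sum_i\theta_i\le w^3$.

Before the gate stretch, Lemma 3(ii) and (8) give $\|g_s\|\ge H(t_s)$. In light rounds they also give $B\le\|g_s\|\le4\max\{H(t_s),B\}$.

For each $i$, we use an auxiliary process in which run $i$ never ends. It is independent of the actual length of that run, and it agrees with the reference process until the run ends. Given the auxiliary process, $E_i=r$ occurs whenever the uniform endpoint of the run falls in $[t_r,t_{r+1})$.

*Base case.* In the auxiliary process, $\mathbb Eh_s\le\eta_s(B)+\eta_s(1)/B\le2\eta_s(B)$. The expected progress before round $r$ is therefore at most $D/8$. With probability at least $3/4$ it is at most $D/2$, and then $[t_r,t_{r+1})$ lies in the range of the endpoint. If round $r$ is also light, this interval has length at least $\mu_0(r)/4$. Hence
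$$\mathbb P(E_0=r)\ge\frac34\cdot\frac78\cdot\frac{\mu_0(r)}{4D}.$$

*Inductive step.* Let $\mathcal T$ be the set of $r'\in[r_0,r)$ with $\theta_i\le\sum_{r'<s<r}\mu_i(s)\le2\theta_i$. We have $\mu_i(s)\le w/H_i\le\theta_i/2$ and $\mu_{i-1}\ge\mu_i$. Thus the induction hypothesis applies to every $r'\in\mathcal T$, and $\sum_{r'\in\mathcal T}\mu_{i-1}(r')\ge\theta_i/2$.

Condition on $E_{i-1}=r'\in\mathcal T$. In the auxiliary process, a later round $s$ advances $t$ by at most $H_i\mu_i(s)$. If it is light, it advances $t$ by at least $H_{i-1}\mu_i(s)/4$. By (L), with probability at least $3/4$ the progress before round $r$ is at least $H_{i-1}\theta_i/8=w^2$. The transition has then been crossed.

After round $r$, the distance past the end of run $i-1$ is always at most $2w+2\theta_iH_i\le3\theta_iH_i$. Consequently
$$\mathbb P(E_i=r\mid E_{i-1}=r')\ge\frac34\cdot\frac78\cdot\frac{H_i\mu_i(r)/4}{3\theta_iH_i}\ge\frac{\mu_i(r)}{20\theta_i}.$$
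Summing over $r'\in\mathcal T$ proves (11). ∎

Write $Y_s$ for the value of $y_j$ in round $s$. Call a round of the segment *open* if $t_s$ is in the middle part of the gate stretch or $Y_s\ge2w^2$. In such a round, $\varphi_j=1$ and $\nabla\varphi_j=0$.

**Lemma 7.** *In an open round $s$, the increment $X=Y_{s+1}-Y_s$ satisfies, conditionally on the past,*
$$\mathbb EX\ge\tfrac12ad_s-5Gm_s,\qquad\mathbb EX^2\le3wam_s.$$

*Proof.* By Lemma 3(ii), (2), (4) and (8), we have $g_s=-aZ_jv_j+e$ with $\mathbb E\|e\|\le5G$. In a light round, $\|e\|\le5G$. Jensen's inequality gives
$$\mathbb EX^2\le w\,\Phi_s(\mathbb E\|g_s\|)\le w\,\Phi_s(3a)\le3wam_s.$$

Since $\|g_s\|\ge1/2$, we may replace $\Phi_s$ by its chord on $[0,1/2]$. It then has the form $\Phi_s(x)=\int\min\{x,\tau\}\,\mu(d\tau)$, where $\mu=-\Phi_s''$ is a nonnegative measure. The first inequality is linear in $\Phi_s$, so it suffices to prove it for $\Phi_s(x)=\min\{x,\tau\}$.

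Suppose $\tau<a$. Then $ad_s=\tau/2$. A light round has
$$X\ge\tau\,\frac{a/\sqrt2-5G}{a+5G}\ge0.69\tau,$$
and every round has $X\ge-\tau$. Hence $\mathbb EX\ge\tau/4$, as required.

Suppose $\tau\ge a$. Then $m_s=1$ and $d_s\le1/2$, with $d_s=0$ if $\tau\ge2a$. Projection onto the ball of radius $\tau$ is $1$-Lipschitz. Since $aZ_j\le\tau$ and $\mathbb EZ_j=0$, we obtain
$$\mathbb EX\ge\tfrac1{\sqrt2}\,\mathbb E\max\{-aZ_j-\tau,0\}-5G.$$
The expectation on the right is nonnegative. If $\tau\le2a$, it is at least
$$a\,\mathbb E[(-Z_j-2)\mathbf 1_{Z_j\ne1}]=a\big(1-3\,\mathbb P(Z_j\ne1)\big)\ge a/2.$$
This proves the remaining case. ∎

**Lemma 8.** *Given $E_k=r$ for a good $r$, the segment has gain at least $G\delta_jW/10$ with probability at least $1/2$.*

*Proof.* Throughout the segment, $\|g_s\|=O(G)$ and $a=O(G)$. Hence $h_s=\Omega(m_s)$, and each step has length $O(Gm_s)$.

Let $r_2$ be the first round in the middle part of the gate stretch. By (9), $Gm[r,r_2)=O(w^2)$. Thus $r_2<r_1$ by (10), and $Y_{r_2}\ge-O(w^2)$ by Lemma 3(i).

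Let $r_3$ be the first round at or after $r_2$ that equals $r_1$, lies beyond the segment, or is not open. We use Lemma 7, the bound $3a/w\le G$, and $e^{-x}\le1-x+x^2$ for $|x|\le1$. They show that
$$\exp\Big\{-w^{-2}\Big[Y_{r'}-Y_{r_2}-\sum_{r_2\le s<r'}\big(\tfrac12ad_s-6Gm_s\big)\Big]\Big\},$$
stopped at $r_3$, is a nonnegative supermartingale in $r'$. With probability at least $1-e^{-5}$, it never exceeds $e^5$. On this event, (10) and $a\delta_j/2=25G$ give
$$Y_{r'}\ge19Gm[r,r')-O(w^2)\qquad(r_2\le r'\le r_3).\tag{12}$$

If $t_{r'}$ has passed the middle part of the gate stretch, the bound on step lengths forces $Gm[r,r')=\Omega(w^3)$. Then (12) gives $Y_{r'}\ge2w^2$. So rounds remain open until the segment ends or round $r_1$ is reached.

If the segment ends first, $\Pi\ge G$ throughout its rest stretch. The gain is then at least $G(D-w)\ge G\delta_jW/10$.

Otherwise, consider the rounds $s<r_1$ with $Gm[r,s)\ge w^3$. By (12), each has $\Pi\ge G$. If such a round is light, then $\|g_s\|\le2a$ and $h_s\ge m_s/2$. Apply (L) to the weights $m_s$ on $r<s<r_1$. Outside a further event of probability $1/4$, the gain is at least
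$$\tfrac14Gm[r,r_1)-w^3\ge G\delta_jW/10.$$
The total probability is at least $3/4-e^{-5}\ge1/2$. ∎

**Lemma 9.** *Let $K=100D\Lambda^{6\delta}$. Conditionally on the past at its start, a clean segment has gain $\Gamma$ satisfying $\mathbb E\min\{\Gamma/2,K\}\ge100D$.*

*Proof.* The level from Lemma 4 is drawn with probability at least $1/(2(j+1)^2)$. By Lemmas 5, 6 and 8, the gain is at least $\Gamma_*=a\delta_j^2W/500$ with probability at least
$$q=\frac{40^{-k-1}\delta_jW}{16(j+1)^2D}.$$
Now $40^{-k-1}\ge40^{-2}a^{-\log40/\log w}$, and $\log40/\log w\to0$. Lemma 4 therefore gives $q\ge\Lambda^{-6\delta}$, so $qK\ge100D$.

Using also $\delta_j\ge a^{-1/10}$ and $W\ge Da^{-1/6}/40$, we get
$$q\Gamma_*\ge\frac{c\,a^{1-1/100-3/10-1/3}}{(j+1)^2}D\ge\frac{c\,a_j^{1/3}}{(j+1)^2}D\ge c'B^{2/5}D\ge200D.$$
Hence $q\min\{\Gamma_*/2,K\}\ge100D$. ∎

### B.5 Proof of Theorem 2(a)

Set $\Gamma_l'=\Gamma_l/2$ if segment $l$ is clean, and $\Gamma_l'=100D$ otherwise. Segment $0$ is clean. By Lemma 3(iii), a segment that is not clean can be paid for with half the gain of its predecessor. Thus $\sum_{l<L}\Gamma_l'\le\sum_{l<L}\Gamma_l$.

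By Lemma 9 and the inequality $1-e^{-x}\ge\frac12\min\{x,1\}$, the conditional mean of $e^{-\Gamma_l'/K}$ is at most $e^{-50D/K}$. The maximal inequality for nonnegative supermartingales shows that, with probability at least $1-e^{-5}$,
$$\sum_{l<L}\Gamma_l\ge50DL-5K\qquad\text{for all }L.$$
On this event, Lemma 3(iv) gives
$$u(x_r)\ge-3K=-300\Lambda^{1-\delta}>-\Lambda/2\qquad\text{for all }r.\tag{13}$$
Where $u>-\Lambda/2$, we have $f_i=u+\phi_i$. Algorithm 1 therefore agrees with the reference process through $x_R$, and all these iterates satisfy $\|\nabla f\|\ge\sqrt2>1$. ∎

### B.6 Proof of Theorem 2(b)

We add coordinates in which a long step lands beyond a high wall. Put
$$\nu=(\log\Lambda)^2,\qquad\ell=64\log\Lambda,\qquad w_0=300\ell\log\Lambda.$$
Split the clients into $N/2$ pairs, and give pair $l$ a new coordinate $\zeta_l$, initially zero.

**The walls.** For each pair, independently draw $T_l'$ uniformly from $[\Lambda^3,2\Lambda^3]$, and draw $T_l\in[0,w_0]$ with distribution function
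$$F(y)=\min\{1,e^{(y-w_0)/(100\ell)}\}\qquad(y\ge0).$$
The *first wall* is $[T_l,T_l+\ell]$. The *later walls* are $[T_l',T_l'+\ell]+i\Lambda^3$ for integers $i\ge0$.

Choose a $C^1$ function $q_l\ge-1$ on $[0,\infty)$ with $|q_l'|\le1/4$ and the following properties.

- Both $q_l$ and $q_l'$ vanish on $[0,T_l]$.
- Beyond $T_l$, we have $q_l=-1$ outside the walls.
- Each wall contains a unit interval on which $q_l=4\log\Lambda$, and $q_l\ge0$ before the first such interval.

The walls are wide enough for these requirements. Let $\omega_l$ be the even function with $\omega_l(0)=0$ and $\omega_l'=2\sinh q_l$ on $[0,\infty)$. Then
$$|\omega_l''|\le\tfrac12+\tfrac14|\omega_l'|.$$
Each of the unit intervals raises $\omega_l$ by at least $\Lambda^4/2$, and the loss between consecutive ones is at most $9\Lambda^3$. Hence $\omega_l\ge0$.

**The instance.** Let $V=\sum_l\omega_l(\zeta_l)$. Give the two members of pair $l$ opposite signs in
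$$f_i=\Psi(u)+\Psi'(u)\big[\phi_i\pm A\sin(\zeta_l/\nu)\big]+V.$$
Then $f=\Psi(u)+V$, and the initial gap is still at most $\Lambda$.

The new term in brackets is $O(w\mathcal G)$, and its gradient and Hessian are $o(\mathcal G/\log\Lambda)$. So (5) and (6) hold for $f_i-V$. Inequality (7) holds for $f_i$, because $\lambda\perp\nabla V$. The $\zeta$-part of $\nabla(f_i-V)$ is $o(1)(1+\|\nabla f_i\|)$ by (5) and (7). Therefore
$$\|\nabla^2f_i\|\le\tfrac12+\tfrac14\|\nabla V\|+o(1)(1+\|\nabla f_i\|)\le1+\|\nabla f_i\|.$$
The same argument applies to $f$. Also, $\|\nabla f_i\|\le(102n/\delta+1)\|\nabla f\|\le\rho\|\nabla f\|$. Assumption 1 follows.

**Coupling with the reference process.** Some pair is sampled twice in the first $R$ rounds with probability $O((RS)^2/N)=o(1)$. We stop the analysis if this happens.

A sampled pair *touches* its wall if the step gives $|\zeta_l|\ge T_l$. It *clears* the wall if the step gives $|\zeta_l|\ge T_l+\ell$.

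Consider a round with $u>-\Lambda/2$ and no earlier touch. Then $\nabla V=0$, and every sampled pair has $\zeta_l=0$. The sample gradient is (8) plus an orthogonal component of norm $A/(\nu\sqrt S)$. Each sampled coordinate moves by $h_rA/(\nu S)$.

If no pair touches its wall in this round, that displacement is less than $w_0$. By (3), the full step has length at most
$$3\rho Ah_r\le3\rho S\nu w_0\le w.$$
Until the first touch, Algorithm 1 therefore agrees with the reference process for the responses $\min\{\Phi_r,w\}$, as long as $u>-\Lambda/2$. By (13), the probability of reaching a $1$-stationary point before the first touch is at most $e^{-5}$.

**The first touch clears the wall.** Examine the sampled pairs one at a time. The displacement of a newly sampled pair does not depend on its $T_l$, since $\omega_l'(0)=0$. For every $y\ge0$, with $F=0$ on negative arguments,
$$F(y)-F(y-\ell)\le F(y)/100+2\Lambda^{-3}.$$
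Sum this inequality over the pairs examined up to the first touch. The probability that this touch occurs and fails to clear the wall is at most $1/100+2RS\Lambda^{-3}=1/100+o(1)$.

**After clearing the wall.** Suppose the first touch is by pair $l$ and clears the wall. This pair is not sampled again, so the $\zeta_l$-component of every later sample gradient is $\omega_l'(\zeta_l)$. Outside the later walls, this component moves $\zeta_l$ away from zero and ensures $\|\nabla f\|\ge2\sinh1>1$.

Consider the continuation in which the later walls of this one coordinate are removed. It is independent of $T_l'$. Each of its iterates lies in a later wall with probability at most $\ell/\Lambda^3$. With probability $1-o(1)$, none does so through round $R$. The actual trajectory then coincides with this continuation.

Adding the exceptional probabilities, the algorithm succeeds by round $R$ with probability at most $e^{-5}+1/100+o(1)\le1/10$. ∎

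Corollary 1 follows from Theorem 1 and Theorem 2(b).
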